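# SHORT PROOFS OF THE GEORGE–POTHEN THEOREMS ON SPECTRAL ORDERING AND THE 2-SUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Pothen justified the spectral algorithm for envelope reduction by relaxing the 2-sum problem from permutation matrices to orthogonal matrices with unit row and column sums. Their main result solves this relaxation, and shows that sorting a second Laplacian eigenvector gives a permutation matrix closest to a relaxed optimum, to within a linear approximation. We derive both statements from one identity, for every graph with at least two vertices. We then remove the approximation: for a suitably chosen relaxed optimum, the spectral ordering is exactly a closest permutation matrix in the 2-norm and the Frobenius norm. We also give a short proof of their theorem that the 2-sum problem is NP-complete.

**Key words.** 2-sum problem, envelope reduction, Laplacian matrices, maximum cut, quadratic assignment problems, spectral ordering.

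**AMS(MOS) subject classifications.** 65F50, 68Q17, 68R10.

## 1. Introduction.

We give an elementary proof of the main result of George and Pothen [6] on the spectral envelope-reduction algorithm. This algorithm, due to Barnard, Pothen, and Simon [1], reorders a sparse symmetric matrix by sorting a second Laplacian eigenvector of its adjacency graph. It is analyzed through the 2-sum, the sum of the squared edge lengths under an ordering.

The main result of [6] has two parts. Theorem 5.2 of that paper bounds the 2-sum by solving a relaxed quadratic assignment problem (QAP). Section 6 of that paper shows that the spectral ordering solves a linearized problem of rounding the relaxed optimum to a permutation matrix. The proof applies the projection technique of Hadley, Rendl, and Wolkowicz [7], invokes an eigenvalue inequality for traces, assembles an optimum from two eigenvector bases, and expands the resulting traces term by term.

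None of these steps is needed. Both the objective function and its linearization depend on a matrix only through the image of one unit vector, and both parts follow once they are written in terms of that image. The same observation gives an exact form of the rounding statement.

We also treat Theorem 2.2 of [6], the NP-completeness of the 2-sum problem, for which the paper is cited in work on seriation [4]. The original proof transforms an arbitrary ordering by moving isolated vertices one at a time, with a case analysis showing that a chosen cut stays extremal. We replace this by one inequality that holds for every ordering.

Several of our ingredients are known. The eigenvalue bounds on the 2-sum are due to Juvan and Mohar [9]. Their derivation from a Rayleigh quotient is standard, and we claim no simplification of these bounds taken alone. That sorting gives a closest permutation *vector* to the eigenvector was shown in [1], and is a case of the rearrangement inequality [8]. Our contribution is to reduce the statements about *matrices* to these two facts, both of which are proved below. In the complexity proof, the construction by padding and complementation goes back to Garey, Johnson, and Stockmeyer [5]. It is used in [3, 6], and by Luce and Ng [10], who also rearrange the isolated vertices. The expression of the 1-sum as a sum of cuts is standard; see, e.g., [2].

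The paper is organized as follows. Section 2 defines the 2-sum problem and proves it NP-complete. Section 3 proves the main theorem, and Section 4 removes the linear approximation from it. These two sections do not depend on the complexity proof. Section 5 concludes.

## 2. The 2-sum problem.

### 2.1. Orderings and cuts.

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices, such as the adjacency graph of a symmetric matrix. An *ordering* is a bijection $\alpha:V\to\{1,\dots,n\}$. The *length* of an edge $vw$ is $|\alpha(v)-\alpha(w)|$, and the *2-sum* is

$$\sigma_2^2(G,\alpha)=\sum_{vw\in E}(\alpha(v)-\alpha(w))^2 .$$

For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges with exactly one endpoint in $S$.

### 2.2. Complexity.

MINTWOSUM asks, for a graph and a positive integer $K$, whether some ordering has 2-sum at most $K$. MAXCUT asks, for a simple unweighted graph and a positive integer $k$, whether some cut has at least $k$ edges. As in [6], we use the fact that MAXCUT is NP-complete [5].

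**THEOREM 2.1** ([6, Theorem 2.2]). *MINTWOSUM is NP-complete.*

*Proof.* An ordering is a certificate, so the problem is in NP. Let $(G,k)$ be an instance of MAXCUT on $n$ vertices, where we may assume $1\le k\le|E|$. Add isolated vertices to obtain a graph $G'$ on $N=2kn\le n^3$ vertices. Let $c$ be the maximum size of a cut, which is the same in $G$ and $G'$. Let $M$ be the *maximum* 2-sum of $G'$. We claim that

$$c\,(N-n)^2\le M\le c\,N^2. \tag{2.1}$$

For the lower bound, place the $N-n$ new vertices between the two sides of a maximum cut of $G$. Each cut edge then has length greater than $N-n$.

For the upper bound, take any ordering $\alpha$ of $G'$, and let $V_j$ be the set of its first $j$ vertices. An edge of length $l$ lies in exactly $l$ of the cuts $\delta(V_j)$, and $l<N$. Hence

$$\sigma_2^2(G',\alpha)\le N\sum_{vw\in E}|\alpha(v)-\alpha(w)|=N\sum_{j=1}^{N-1}|\delta(V_j)|\le cN^2 .$$

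If $c\le k-1$, then (2.1) gives $M\le(k-1)N^2$. If $c\ge k$, it gives

$$M\ge k(N-n)^2=(k-1)N^2+kn^2>(k-1)N^2 .$$

Under every ordering, the 2-sums of $G'$ and its complement add up to the 2-sum of the complete graph, $T=N^2(N^2-1)/12$. Thus $c\ge k$ if and only if the complement of $G'$ has an ordering with 2-sum at most $K=T-(k-1)N^2-1$. The integer $K$ is positive since $N\ge4k$, and the construction takes polynomial time. $\square$

## 3. Eigenvalue bounds and the spectral ordering.

### 3.1. The relaxed QAP and its linearization.

Take $V=\{1,\dots,n\}$, and let $e$ be the vector of all ones. The Laplacian $Q$ of $G$ is the symmetric matrix with

$$z^TQz=\sum_{vw\in E}(z_v-z_w)^2 .$$

It satisfies $Qe=0$, and its eigenvalues on the invariant subspace $e^\perp$ are $0\le\lambda_2\le\dots\le\lambda_n$. By an *eigenvector* we always mean a unit eigenvector in $e^\perp$. The graph may be disconnected, and eigenvalues may be repeated.

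Let $p=(1,2,\dots,n)^T$ and $B=pp^T$. We identify an ordering $\alpha$ with the permutation matrix $Z$ for which $(Zp)_v=\alpha(v)$. Its 2-sum is $f(Z)$, where

$$f(X)=\operatorname{tr}QXBX^T=(Xp)^TQ(Xp).$$

We say that $Z$ *sorts* a vector $x$ if $x_v<x_w$ implies $\alpha(v)<\alpha(w)$. Thus sorting $x$ lists its components in non-decreasing order, and sorting $-x$ lists them in non-increasing order.

The relaxation in [6] lets $X$ range over

$$\mathcal O=\{X:\ X^TX=I,\ Xe=X^Te=e\},$$

a set that contains all permutation matrices. To round an optimum $X_0\in\mathcal O$, George and Pothen replace $Q$ by $Q+sI$ with $s>0$, which adds a constant to $f$ on $\mathcal O$. They then expand about $X_0$ and discard the term quadratic in $Z-X_0$. What remains [6, (6.3)] is to minimize

$$L(Z)=\operatorname{tr}(Q+sI)X_0BZ^T=(Zp)^T(Q+sI)(X_0p)$$

over the permutation matrices $Z$.

### 3.2. The main theorem.

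Split $p$ into a constant part and a part orthogonal to $e$:

$$p=me+\rho q,\qquad m=\frac{n+1}{2},\qquad \rho^2=\sum_{i=1}^n(i-m)^2=\frac{(n-1)n(n+1)}{12},$$

with $\rho>0$. Then $q$ is a unit vector in $e^\perp$ with strictly increasing components.

For $X\in\mathcal O$ we have $Xp=me+\rho Xq$, and $Xq$ is again a unit vector in $e^\perp$. Since $Qe=0$, all $X,Z\in\mathcal O$ and all real $s$ satisfy

$$(Zp)^T(Q+sI)(Xp)=snm^2+\rho^2\,(Zq)^T(Q+sI)(Xq). \tag{3.1}$$

**THEOREM 3.1** ([6, Theorem 5.2 and Section 6]). *Let $G$ be a graph on $n\ge2$ vertices.*

*(a) Every $X\in\mathcal O$, and in particular every ordering, satisfies*

$$\tfrac1{12}\lambda_2\,(n-1)n(n+1)\le f(X)\le\tfrac1{12}\lambda_n\,(n-1)n(n+1).$$

*The lower (upper) bound is attained exactly when $Xq$ is an eigenvector for $\lambda_2$ ($\lambda_n$). Every such eigenvector equals $Xq$ for some $X\in\mathcal O$.*

*(b) Let $X_0\in\mathcal O$ attain either bound, let $x=X_0q$, and let $s>0$. A permutation matrix maximizes $L$ if and only if it sorts $x$, and minimizes $L$ if and only if it sorts $-x$.*

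*Remark.* The particular optimum constructed in [6, (5.5)] maps $q$ to the second eigenvector used there. Part (b) covers it, along with every other optimum.

*Proof.* (a) Setting $Z=X$ and $s=0$ in (3.1) gives

$$f(X)=\rho^2\,(Xq)^TQ(Xq).$$

The quadratic form of $Q$ at a unit vector in $e^\perp$ is a weighted average of $\lambda_2,\dots,\lambda_n$. The weights are the squared coordinates of the vector in an orthonormal basis of eigenvectors. This proves the bounds and the conditions for equality.

Given a unit vector $x\in e^\perp$, take $X=I$ if $x=q$. Otherwise take the reflection in the hyperplane orthogonal to $q-x$. In both cases $X\in\mathcal O$ and $Xq=x$.

(b) By (a), $Qx=\lambda x$ with $\lambda\ge0$. Setting $X=X_0$ in (3.1) gives

$$L(Z)=snm^2+\rho^2(\lambda+s)\,x^TZq .$$

Since $\lambda+s>0$, maximizing $L$ is the same as maximizing $x^TZq=\sum_v x_vq_{\alpha(v)}$. If $x_v<x_w$ but $\alpha(v)>\alpha(w)$, then exchanging the positions of $v$ and $w$ increases this sum by

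$$(x_w-x_v)(q_{\alpha(v)}-q_{\alpha(w)})>0 .$$

Hence every maximizer sorts $x$. All orderings that sort $x$ give the same sum, so all of them are maximizers. The same argument applied to $-x$ identifies the minimizers. $\square$

## 4. Closest permutation matrices without linearization.

Theorem 3.1 establishes closeness in the approximate sense of [6]. We now show that the spectral ordering is also closest in the literal sense. Fix an eigenvector $x$ for $\lambda_2$, and let

$$\mathcal O_x=\{X\in\mathcal O:\ Xq=x\}.$$

By Theorem 3.1, every matrix in $\mathcal O_x$ attains the lower bound.

**THEOREM 4.1.** *Let the permutation matrix $Z$ sort $x$. There is a matrix $X_*\in\mathcal O_x$ such that, in both the 2-norm and the Frobenius norm,*

$$\|Z-X_*\|\le\|Z'-X\|$$

*for all permutation matrices $Z'$ and all $X\in\mathcal O_x$. In particular, $Z$ is a closest permutation matrix to $X_*$.*

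*Proof.* Let $y=Zq$ and $d=\|x-y\|_2$. If $d=0$, take $X_*=Z$. Assume from now on that $d>0$.

We showed above that $Z$ maximizes $x^TZ'q$ over permutation matrices $Z'$. Hence it minimizes $\|Z'q-x\|_2^2=2-2x^TZ'q$, and

$$\|Z'-X\|_2\ge\|(Z'-X)q\|_2=\|Z'q-x\|_2\ge d . \tag{4.1}$$

Reversing the ordering replaces $y$ by $-y$, so maximality also gives $x^Ty\ge0$. Thus $d^2\le2$, and $x$ and $y$ span a plane in $e^\perp$.

Let $R$ be the rotation of this plane that takes $y$ to $x$, extended by the identity on the orthogonal complement. Put $X_*=RZ$, which lies in $\mathcal O_x$. The rotation moves every unit vector of the plane by the distance $d$. Therefore $Z-X_*=(I-R)Z$ has exactly two nonzero singular values, both equal to $d$. With (4.1), this proves the result for the 2-norm.

For the Frobenius norm we must show that $\|Z'-X\|_F^2\ge2d^2$. The matrix $W=XZ'^T$ is real orthogonal, hence normal. So the singular values of $Z'-X=(I-W)Z'$ are the numbers $|1-\mu|$, where $\mu$ runs over the eigenvalues of $W$. By (4.1), some $\mu$ has $|1-\mu|\ge d>0$. If it is not real, then $\mu$ and $\bar\mu$ together contribute at least $2d^2$ to the squared norm. If it is real, then $\mu=-1$, which contributes $4\ge2d^2$. $\square$

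Applying the theorem to $-x$ covers the non-increasing order. The proof uses only that $x$ is a unit vector in $e^\perp$, so it applies equally to an eigenvector for $\lambda_n$ and the upper bound.

*Remark.* The optimum $X_*$ cannot in general be chosen arbitrarily. Let $y=Zq$ and $w=(x+y)/\|x+y\|_2$. Then

$$X=(2ee^T/n+2ww^T-I)Z$$

lies in $\mathcal O_x$, and $\operatorname{tr}XZ^T=4-n$. The average of $\operatorname{tr}XZ'^T$ over all permutation matrices $Z'$ is $\operatorname{tr}Xee^T/n=1$. Since $\|Z'-X\|_F^2=2n-2\operatorname{tr}XZ'^T$, for $n\ge4$ some permutation matrix is closer than $Z$ to this $X$ in the Frobenius norm.

## 5. Conclusions.

The relaxed QAP for the 2-sum is a Rayleigh quotient in the vector $Xq$, and its linearization at an optimum is an inner product with an eigenvector. These two observations prove the main theorem of [6], and a plane rotation turns its approximate closeness statement into an exact one. NP-completeness follows because the maximum 2-sum of a sufficiently padded graph decides whether it has a cut of a given size. These results concern the 2-sum; the bounds in [6] on envelope size and work are not treated here.
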